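# Achieving Near-Optimal Learning Time in Decentralized Q-Learning on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face the same Markov decision process can learn faster by cooperating. With a central server, $K$ agents attain the minimax sample complexity with linear speedup. On a network of diameter $D$, however, averaging before every Bellman update costs about $HD$ steps, where $H$ is the effective horizon. We show that this product is unnecessary. Let $\tau_v$ be the first time $t$ at which the agents within distance $t$ of agent $v$ have together drawn $H^3/\epsilon^2$ samples per state-action pair. For every connected graph and every $\epsilon\le\sqrt H$, our algorithm gives each agent $v$ an $\epsilon$-optimal policy in $\tilde O(H+\tau_v)$ steps. It does not know the topology, and its messages and memory are the size of a Q-table up to logarithms. Every algorithm needs $\Omega(\tau_v)$ steps, even with unlimited messages, and every algorithm built from sampled Bellman backups also needs $H$ steps. In particular, the whole network learns in $\tilde O(H^3/(K\epsilon^2)+H+D)$ steps. The method tracks the expected next-state value on many time scales, each served by a neighborhood of matching size. The results also hold for zero-sum Markov games.

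## 1 Introduction

This paper asks how quickly a network of agents can solve the Bellman equation

$$V^*=\operatorname{val}(r+\gamma PV^*).\tag{1.1}$$

Here $r$ is a reward table with $d$ entries, $P$ is an unknown transition kernel, and $H=1/(1-\gamma)$ is the effective horizon. In a Markov decision process (MDP), $\operatorname{val}$ maximizes over actions. In a zero-sum Markov game, it takes the value of a matrix game at each state. There are $K$ agents on a connected graph of diameter $D$. In each time step, an agent draws one transition for each of the $d$ entries and may send $O(d)$ numbers to each neighbor. A message can therefore hold a Q-table, but not a transition matrix.

The single-agent problem is well understood. Accuracy $\epsilon$ requires $\tilde\Theta(H^3/\epsilon^2)$ samples per entry [2], and variance-reduced methods attain this rate without storing a model [6, 16, 19]. With a server, Salgia and Chi [14] attain $\tilde O(H^3/(K\epsilon^2))$ samples per entry and agent, using $\tilde O(H)$ rounds of communication.

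A network adds latency. Since $\operatorname{val}$ is nonlinear, noise in an estimate of $PV$ becomes a bias that later averaging cannot remove. The natural remedy is to average before every update. But a network-wide average takes about $D$ steps, and about $H$ updates must be made one after another. Running the algorithm of [14] over a breadth-first spanning tree thus takes $\tilde O(H^3/(K\epsilon^2)+HD)$ steps. To our knowledge, the following question has remained open: *how long does Q-learning take on a given network, and must the horizon multiply the latency?*

### 1.1 Our Contributions

Let $K_v(t)$ be the number of agents within distance $t$ of agent $v$, and define

$$\tau_v=\min\{t\in\mathbb N:\ t\,K_v(t)\ge H^3/\epsilon^2\}.\tag{1.2}$$

- We first give a single-scale tracking algorithm, DQ-ST. It has minimax sample complexity and pays for the diameter additively, but it has a burn-in of $\tilde O(H^{3/2})$ steps (Theorem 1).
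- We then give a multi-scale tracking algorithm, DQ-MT, which takes $\tilde O(H^3/(K\epsilon^2)+H+D)$ steps and sends only $\tilde O(K)$ messages in total (Theorem 2 and Corollary 1).
- Without a leader or knowledge of the topology, every agent $v$ can finish in $\tilde O(H+\tau_v)$ steps (Theorem 3).
- We show that $\Omega(\tau_v)$ steps are necessary for all algorithms, and that $H$ steps are necessary for backup-based algorithms (Theorem 4).

Up to logarithms, this determines the learning time of backup-based algorithms at every vertex of every graph. It determines the learning time of *all* algorithms whenever $\tau_v=\Omega(H)$. That case includes every graph with $K\le H^2/\epsilon^2$ and, for $\epsilon\le1$, rings and planar grids of any size. When $\tau_v\ll H$, we do not determine the optimum over unrestricted algorithms.

The table compares the bounds for $\epsilon\le1$, omitting logarithms. In the second and third rows, the baseline uses its best choice of subnetwork.

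| | [14] over a spanning tree | This paper |
|---|---|---|
| Time on any graph | $\frac{H^3}{K\epsilon^2}+HD$ | $\frac{H^3}{K\epsilon^2}+H+D$ |
| Time on a large ring | $H^2/\epsilon$ | $H^{3/2}/\epsilon$ (optimal) |
| Time on a large planar grid | $H^{5/3}/\epsilon^{2/3}$ | $H/\epsilon^{2/3}$ (optimal) |
| Largest ring with linear speedup | $H/\epsilon$ | $H^{3/2}/\epsilon$ (optimal) |
| Total number of messages | $KH$ | $K$ |

## 2 Related Work

### 2.1 Reinforcement Learning with a Generative Model

Azar et al. [2] established the minimax rate by a total-variance argument. Plain Q-learning misses this rate by a factor $H$ [9]. Sidford et al. [16] and Wainwright [19] attained it by variance reduction, and [16] used monotone iterates to certify the policy. Jin et al. [6] added truncated updates and a recursive estimator, obtaining $\tilde O(H^3/\epsilon^2+H^2)$ samples per entry. Our outer iteration is theirs, extended to games. Turn-based games were treated in [17], and model-based learning of simultaneous-move games in [21]. These works do not consider latency.

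### 2.2 Federated and Decentralized Q-Learning

Linear speedup with a server was proved in [8, 20], with suboptimal powers of $H$. Salgia and Chi [14] obtained the optimal power. They also showed that algorithms which periodically average local Q-learning iterates need $\tilde\Omega(H)$ rounds to gain any speedup.

On networks, Kar et al. [7] introduced consensus-based Q-learning, and Lim and Lee [10] gave a finite-time analysis. Most recently, Maity et al. [11] proved linear speedup on static and time-varying networks by diffusing local estimates of the Bellman operator in each epoch. We are not aware of an earlier time bound that is matched from below in both the graph and the horizon.

Several of our tools come from other areas. Gao [5] tracks an inner expectation across a network before applying a nonlinear outer function, without sending its Jacobian. Tyurin and Richtárik [18] aggregate over trees around a chosen worker to obtain optimal times in smooth optimization. Dyadic sums of differences appear in continual counting [3, 4] and in nested or tree-based variance reduction [1, 22]. Our clustering is that of Miller, Peng and Xu [13].

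What is new here is the matching of time scales to distances. With truncation, a change accumulated over $w$ Bellman updates needs about $w^2$ samples. Every connected graph with at least $w$ agents can supply that many in $O(w)$ steps.

## 3 Problem Setup

**Assumption 1 (model).** The state set $\mathcal S$ and the action sets $\mathcal A,\mathcal B$ are finite. Write $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$ and $d=|\mathcal X|$. The reward $r:\mathcal X\to[0,1]$ and the discount $\gamma\in[1/2,1)$ are known. The kernel $P(\cdot\mid x)$ is unknown. An MDP is the case $|\mathcal B|=1$.

**Assumption 2 (samples).** At the start of each step, each agent draws a *sample table* $\xi:\mathcal X\to\mathcal S$ with $\xi(x)\sim P(\cdot\mid x)$. All draws are independent.

**Assumption 3 (network).** The graph is fixed, undirected and connected. In each step, an agent may compute and then send $O(d)$ real numbers to each neighbor. Messages arrive at the end of the step.

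Operations on tables are entrywise. We write $(Pf)(x)=\sum_{s'}P(s'\mid x)f(s')$ and

$$(\operatorname{val}Q)(s)=\max_{\mu}\min_b\sum_a\mu(a)Q(s,a,b),$$

where $\mu$ ranges over distributions on $\mathcal A$. For a stationary policy $\pi$ of the maximizing player, let

$$(\mathcal T_\pi V)(s)=\min_b\sum_a\pi(a\mid s)(r+\gamma PV)(s,a,b).$$

This operator is a monotone $\gamma$-contraction in the maximum norm. Its fixed point $V^\pi$ is the value that $\pi$ guarantees. We have $0\le V^\pi\le V^*\le H$, and some policy $\pi^*$ satisfies $\mathcal T_{\pi^*}V^*=V^*$ [15]. Put $Q^*=r+\gamma PV^*$.

A pair $(V,\pi)$ is **$\epsilon$-accurate** if $V^*-\epsilon\le V\le V^\pi$. Such a pair provides both an $\epsilon$-optimal policy and an $\epsilon$-accurate value. The minimizing player is handled by swapping roles and replacing $r$ with $1-r$.

For $\epsilon\in(0,H)$ and $\delta\in(0,1/2]$, let $M$ be the power of two in $[2H,4H)$, and set

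$$J=\log_2M,\qquad E=\lceil\log_2(H/\epsilon)\rceil,\qquad L=\ln(3dME/\delta).$$

The notation $\tilde O$ hides powers of $\log(dHK/(\epsilon\delta))$. Memory bounds exclude $O(1)$ numbers per incident link, and incoming sums are added as they arrive.

**Queries.** Until Algorithm 3, we work on a rooted subtree of the graph with $k$ agents and depth at most $R$. Each agent knows the sizes of its children's subtrees. For $f:\mathcal S\to\mathbb R$ and $k'\le k$, the root performs $\mathrm{Query}(f,n,k')$ as follows.

1. The root starts with quota $k'$. An agent with positive quota keeps one unit and divides the rest among its children, never exceeding their subtree sizes. Each positive quota is sent together with $f$.
2. Each selected agent draws $\lceil n/k'\rceil$ new tables and sums $f\circ\xi$ and $(f\circ\xi)^2$ over them.
3. The sums are added on the way back to the root.

The query returns the mean of $f\circ\xi$ over at least $n$ fresh tables, and also provides the sample variance. The selected agents form a subtree with $k'$ vertices. Hence the query takes at most

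$$2\min\{k'-1,R\}+\lceil n/k'\rceil\tag{3.1}$$

steps. It sends $2(k'-1)$ messages, at most two on each link.

## 4 Single-Scale-Tracking-based Algorithm

### 4.1 Algorithmic Design

Each epoch of Algorithm 1 halves an error bound $\alpha$. The whole tree is used once, to compute a lower estimate $z$ of $PV_0$. After that, a few agents near the root maintain an estimate $g_i$ of $P(V_i-V_0)$. As in [6], each update raises the value by at most $\eta=\alpha/H$, so the tracked quantity moves slowly.

**Algorithm 1 (DQ-ST, run by the root).** Start with $V=0$ and any policy $\pi$. For $\alpha=H,H/2,\dots,2^{1-E}H$, run the following epoch.

1. Set $V_0=V$, $\pi_0=\pi$, $g_0=0$, $\eta=\alpha/H$ and
$$N=k\left\lceil 1600L\max\{H^3/\alpha^2,H^2\}/k\right\rceil.$$
2. Obtain the mean $\hat\mu$ and the unbiased sample variance $\hat\sigma^2$ from $\mathrm{Query}(V_0,N,k)$. Set
$$z=\hat\mu-\hat\sigma\sqrt{2L/N}-4HL/N.$$
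3. For $i=0,\dots,M-1$:
   - (a) If $i\ge1$, set $g_i=g_{i-1}+\mathrm{Query}\big(V_i-V_{i-1},\lceil200LM\rceil,\min\{k,\lceil\sqrt M\rceil\}\big)$.
   - (b) Set $Q_i=r+\gamma(z+g_i-\eta/20)$ and $U_i=\operatorname{val}Q_i$.
   - (c) Set $V_{i+1}=\min\{\max\{U_i,V_i\},V_i+\eta\}$.
   - (d) Where $U_i(s)>V_i(s)$, let $\pi_{i+1}(\cdot\mid s)$ attain $(\operatorname{val}Q_i)(s)$. Elsewhere keep $\pi_i(\cdot\mid s)$.
4. Set $(V,\pi)=(V_M,\pi_M)$.

### 4.2 Theoretical Analysis

All proofs are in the Appendix.

**Theorem 1.** *Under Assumptions 1–3, DQ-ST returns an $\epsilon$-accurate pair with probability at least $1-\delta$. Its number of steps is*

$$O\left(\frac{LH^3}{k\epsilon^2}+E\Big(R+LH^{3/2}+\frac{LH^2}{k}\Big)\right).$$

**Remark 1.** The first term is the minimax rate with linear speedup. The depth $R$ is paid once per epoch rather than once per update.

### 4.3 Discussion

The term $H^{3/2}$ comes from Step 3(a). The errors of up to $M$ queries accumulate in $g_i$. Their sum has to stay of order $\eta$, because the Bellman iteration can amplify it by a factor $H$. This leads to order $H$ samples per query. On a path, a query lasting $t$ steps sees only $O(t^2)$ samples, so each update takes order $\sqrt H$ steps.

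This can be much slower than the arrival of information. On a ring with $K\ge H$ and $\epsilon=\sqrt H$, for example, $\tau_v=\Theta(H)$. To close the gap, most updates must use very few samples, and their errors must be discarded before they accumulate.

## 5 Multi-Scale-Tracking-based Algorithm

### 5.1 Algorithmic Design: Matching Time Scales to Distances

Let $w(i)$ be the largest power of two dividing $i$. At update $i$, we estimate afresh the entire change since update $i-w(i)$. This replaces all the finer estimates made in between. A change of width $w$ has range at most $w\eta$, so about $w^2$ samples estimate it to accuracy $\eta$. A connected group of $w$ agents supplies them in $O(w)$ steps. Only $M/(2w)$ queries have width $w$, so each scale costs $\tilde O(M)$ steps.

**Algorithm 2 (DQ-MT).** Choose an integer $1\le\kappa\le\min\{k,M\}$ and put $c=\lceil200LJ\rceil$. Run Algorithm 1 with Step 3(a) replaced, for $i\ge1$ and $w=w(i)$, by

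$$g_i=g_{i-w}+\mathrm{Query}\big(V_i-V_{i-w},\ cw^2,\ \lceil w\kappa/M\rceil\big).\tag{5.1}$$

The description above corresponds to $\kappa=M$. A smaller $\kappa$ involves fewer agents and saves messages.

A single tree cannot serve every agent quickly, since some agents are far from its root. We therefore let the agents form trees at increasing scales. They need only an upper bound $\bar K\ge K$.

**Algorithm 3 (leaderless DQ-MT).** Run phases $t=M,2M,4M,\dots$, ending with the first $t\ge H^3/\epsilon^2$. Each phase consists of $\lceil\log_2(2\bar K/\delta)\rceil$ trials of the following form, padded to a common length.

1. Put $R=\lceil4t\ln(10\bar K)\rceil$. Each agent $u$ draws an independent exponential variable with mean $4t$, and lets $y_u$ be its minimum with $R$.
2. Starting from $m_v=y_v$, repeat $R$ times the update $m_v\leftarrow\max\{m_v,\max_{u\sim v}m_u-1\}$.
3. Agent $v$ is a root if $m_v=y_v$. Otherwise its parent is its first neighbor $u$ with $m_u=m_v+1$. The agents then count their subtree sizes.
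4. Each tree whose size $k$ satisfies $kt\ge H^3/\epsilon^2$ runs DQ-MT with $\kappa=\lceil H^2/t\rceil$ and confidence parameter $\delta/(2\bar K)$. It broadcasts the result to its members.

Each agent outputs the first result it receives and continues to take part afterwards.

### 5.2 Theoretical Analysis

**Theorem 2.** *Under Assumptions 1–3, DQ-MT returns an $\epsilon$-accurate pair with probability at least $1-\delta$. Its number of steps is*

$$O\left(\frac{LH^3}{k\epsilon^2}+E\Big(R+\frac{J^2LH^2}{\kappa}\Big)\right).$$

*It sends $O(E\kappa)$ messages on each link and $O(E(k+J\kappa))$ in total. The root stores $O(Jd)$ numbers, and every other agent stores $O(d)$.*

**Remark 2.** On the same event, the last table $Q_{M-1}$ is within $3\epsilon$ of $Q^*$ in every entry (Appendix B).

**Corollary 1.** *Let $\epsilon\le\sqrt H$. On a breadth-first spanning tree, DQ-MT gives all agents an $\epsilon$-accurate pair, with probability at least $1-\delta$, in*

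$$\tilde O\left(\frac{H^3}{K\epsilon^2}+H+D\right)$$

*steps. It sends $\tilde O(K)$ messages in total and $\tilde O(1+\min\{H,K\epsilon^2/H\})$ on each link.*

**Remark 3.** Linear speedup therefore sets in after $\tilde O(H+D)$ steps. When $K\le H/\epsilon^2$, each link is used only polylogarithmically often. This is consistent with the $\tilde\Omega(H)$ round lower bound of [14], because DQ-MT does not average local Q-learning iterates.

Our main result removes the dependence on the global size of the graph.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\epsilon\le\sqrt H$, and put $\ell=\ln(dH\bar K/(\epsilon\delta))$. With probability at least $1-\delta$, every agent $v$ running Algorithm 3 outputs an $\epsilon$-accurate pair within*

$$O\big(\ell^5(H+\tau_v)\big)$$

*steps. Each agent stores $O(d\log H)$ numbers.*

## 6 Lower Bounds

Call an algorithm **backup-based** if it builds its value estimate from the reward table using the following operations, on a possibly random schedule that does not depend on the model or the samples:

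- copying tables between agents;
- combining tables state by state, so that the result at $s$ depends only on the entries at $s$;
- forming $f\circ\xi$, where $f$ was formed before $\xi$ was drawn.

This class contains synchronous Q-learning with fixed step-size schedules, its variants with minibatches, variance reduction, gossip or tracking, and Algorithms 1–3.

**Theorem 4.** *Fix any connected graph, any agent $v$, and $\epsilon\le H/20$. Allow unlimited messages, memory and computation.*

*(a) Suppose that, on every MDP with two states and two actions, $v$ outputs an $\epsilon$-optimal stationary policy by step $T$ with probability at least $3/4$. Then $T\ge\tau_v/1200$. The same holds for estimating $V^*$ within $\epsilon$.*

*(b) Suppose that, on every MDP with $\lceil H\rceil+1$ states, a backup-based algorithm lets $v$ estimate $V^*$ within $\epsilon$ by step $T$ with probability at least $3/4$. Then $T\ge H$.*

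**Remark 4.** If $K\le H^2/\epsilon^2$, then $\tau_v\ge H$. If $K_v(t)=O(t^2)$ and $\epsilon\le1$, then $\tau_v=\Omega(H)$. In both cases, part (a) alone matches Theorem 3 up to logarithms.

Part (b) cannot be extended to all algorithms, even with messages of size $O(d)$.

**Proposition 1.** *Let $k\ge2$, and allow agents to store sample tables. Then the iteration of DQ-MT can be carried out, with the same accuracy guarantee, in*

$$\tilde O\left(\frac{H^3}{k\epsilon^2}+\frac{H^2}{k}+R+(HR)^{2/3}\right)$$

*steps.*

On graphs of logarithmic diameter and for $\epsilon\le\sqrt H$, this is $\tilde O(H^3/(K\epsilon^2)+H^{2/3})$.

## 7 Conclusion

On every connected graph, the horizon and the network latency contribute additively to the time of decentralized Q-learning. Apart from logarithms and $\tilde O(H)$ initial steps, messages the size of a Q-table are as useful as sharing all the data. The optimal time of sample-storing algorithms when $\tau_v\ll H$ remains open. Our analysis also does not cover time-varying graphs or agents with different transition kernels.

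## Appendix

### A. Analysis of One Epoch

Say that $(V,\pi)$ is **$\alpha$-certified** if

$$0\le V\le\mathcal T_\pi V\qquad\text{and}\qquad V^*-V\le\alpha.$$

Iterating $\mathcal T_\pi$ gives $V\le V^\pi\le V^*\le H$. A certified pair is therefore $\alpha$-accurate.

Throughout this section, we condition on the history before an epoch and assume that $(V_0,\pi_0)$ is $\alpha$-certified. Let $\sigma_0(x)$ and $\sigma_*(x)$ be the standard deviations of $V_0$ and $V^*$ under $P(\cdot\mid x)$. The triangle inequality gives $\sigma_0\le\sigma_*+\alpha$.

**Lemma 1.** *With probability at least $1-4de^{-L}$,*

$$0\le PV_0-z\le3\sigma_0\sqrt{L/N}+8HL/N.$$

*Proof.* Fix $x$. The $N\ge2$ sampled values are i.i.d. in $[0,H]$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,

$$|\hat\mu-PV_0|\le\sigma_0\sqrt{2L/N}+HL/N.$$

For such variables, [12, Theorem 10] states that, with probability at least $1-2e^{-L}$,

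$$|\hat\sigma-\sigma_0|\le H\sqrt{2L/(N-1)}.$$

The right side is at most $2H\sqrt{L/N}$. On these events, $\hat\mu-z$ lies between the two numbers $\sigma_0\sqrt{2L/N}+(4\pm2\sqrt2)HL/N$. The lower bound follows from $4-2\sqrt2\ge1$. The upper bound follows from $2\sqrt2\le3$ and $5+2\sqrt2\le8$. A union bound over $x$ finishes the proof. ∎

**Lemma 2.** *For both DQ-ST and DQ-MT, with probability at least $1-2dMe^{-L}$,*

$$|g_i-P(V_i-V_0)|\le\eta/20\qquad\text{for all }0\le i<M.$$

*Proof.* Put $w_j=1$ for DQ-ST and $w_j=w(j)$ for DQ-MT. Let $n_j$ be the deterministic number of tables used by query $j$. Let $C(i)$ be the set of positive indices visited from $i$ by the map $j\mapsto j-w_j$, including $i$ itself.

For DQ-ST, $|C(i)|\le M$ and $n_j\ge200LM$. For DQ-MT, the map removes the lowest nonzero binary digit, so $|C(i)|\le J$, and $n_j\ge200LJw_j^2$. In both cases,

$$\sum_{j\in C(i)}\frac{w_j^2}{n_j}\le\frac1{200L}.\tag{A.1}$$

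Let $f_j=V_j-V_{j-w_j}$. Step 3(c) ensures that $0\le f_j\le w_j\eta$ on every outcome. The $f_j$ with $j\in C(i)$ sum to $V_i-V_0$. Hence

$$g_i(x)-P(V_i-V_0)(x)=\sum_{j\in C(i)}\sum_{h=1}^{n_j}\frac{f_j(\xi_{j,h}(x))-Pf_j(x)}{n_j},$$

where $\xi_{j,h}$ are the tables of query $j$.

Reveal the tables in the order of the queries. Each $f_j$ is determined by earlier queries, so the summands are martingale differences. Each lies in a predictable interval of length $w_j\eta/n_j$. By (A.1), the squared lengths sum to at most $\eta^2/(200L)$. The Azuma–Hoeffding inequality bounds the probability of a deviation larger than $\eta/20$ by

$$2\exp\left(-\frac{2(\eta/20)^2}{\eta^2/(200L)}\right)=2e^{-L}.$$

Take a union bound over $i$ and $x$. ∎

The next lemma is a version of the total-variance bound of [2] that holds against every opponent. For $\nu:\mathcal S\to\mathcal B$, define

$$P_\nu(\cdot\mid s)=\sum_a\pi^*(a\mid s)P(\cdot\mid s,a,\nu(s)),\qquad \sigma_\nu(s)=\sum_a\pi^*(a\mid s)\sigma_*(s,a,\nu(s)).$$

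**Lemma 3.** *For every $\nu$, we have $(I-\gamma P_\nu)^{-1}\sigma_\nu\le\sqrt3\,H^{3/2}$.*

*Proof.* Write $F=(V^*)^2$. Jensen's inequality and the law of total variance give

$$\sigma_\nu^2\le P_\nu F-(P_\nu V^*)^2.$$

Since $V^*=\mathcal T_{\pi^*}V^*\le1+P_\nu V^*$ and both $V^*$ and $P_\nu V^*$ lie in $[0,H]$, we have $F-(P_\nu V^*)^2\le2H$. Also $(1-\gamma)P_\nu F\le H$. Therefore

$$\sigma_\nu^2\le P_\nu F-F+2H\le-(I-\gamma P_\nu)F+3H.$$

The matrix $(I-\gamma P_\nu)^{-1}$ is nonnegative with row sums $H$. Applying it gives $(I-\gamma P_\nu)^{-1}\sigma_\nu^2\le3H^2$. Cauchy–Schwarz in each row completes the proof. ∎

**Lemma 4.** *On the events of Lemmas 1 and 2, the pair $(V_M,\pi_M)$ is $\alpha/2$-certified.*

*Proof.* Define the table

$$\zeta=3(\sigma_*+\alpha)\sqrt{L/N}+8HL/N+\eta/10.$$

The two lemmas give

$$r+\gamma PV_i-\zeta\le Q_i\le r+\gamma PV_i.\tag{A.2}$$

*The policy.* The iterates are nondecreasing, hence nonnegative. We prove $V_i\le\mathcal T_{\pi_i}V_i$ by induction. If $U_i(s)>V_i(s)$, then the choice of $\pi_{i+1}$ and (A.2) give

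$$V_{i+1}(s)\le U_i(s)\le(\mathcal T_{\pi_{i+1}}V_i)(s)\le(\mathcal T_{\pi_{i+1}}V_{i+1})(s).$$

Otherwise the value and the policy at $s$ are unchanged, and the claim at $s$ follows from monotonicity.

*A bound on the accumulated noise.* Let $W$ solve

$$W(s)=\max_b\sum_a\pi^*(a\mid s)(\zeta+\gamma PW)(s,a,b).$$

This is the Bellman equation of an MDP with nonnegative rewards. So $W\ge0$, and $W$ is the value of some deterministic stationary policy $\nu$ in that MDP. By Lemma 3,

$$W\le3\sqrt3\,H^{3/2}\sqrt{L/N}+3\alpha H\sqrt{L/N}+8H^2L/N+\alpha/10.$$

The choice of $N$ gives $\sqrt{L/N}\le\frac1{40}\min\{\alpha H^{-3/2},H^{-1}\}$. Multiplying the two bounds gives $L/N\le\alpha H^{-5/2}/1600$. Hence

$$W\le(0.13+0.075+0.005+0.1)\alpha=0.31\alpha.$$

*The value.* Put $\Delta_i=V^*-V_i$. We prove $\Delta_i\le W+\gamma^i\alpha$ by induction. It holds for $i=0$. Since $V_{i+1}\ge\min\{U_i,V_i+\eta\}$,

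$$\Delta_{i+1}\le\max\{V^*-U_i,\ \Delta_i-\eta\}.$$

The second term is at most $W+\gamma^i\alpha-(1-\gamma)\alpha\le W+\gamma^{i+1}\alpha$.

For the first term, fix $s$ and let $b$ minimize $\sum_a\pi^*(a\mid s)Q_i(s,a,b)$. Then $U_i(s)$ is at least this minimum, while $V^*(s)\le\sum_a\pi^*(a\mid s)Q^*(s,a,b)$. By (A.2) and the induction hypothesis,

$$V^*(s)-U_i(s)\le\sum_a\pi^*(a\mid s)(\zeta+\gamma P\Delta_i)(s,a,b)\le W(s)+\gamma^{i+1}\alpha.$$

This closes the induction. Finally, $\gamma^M\le e^{-2}<0.14$, so $\Delta_M\le\alpha/2$. ∎

### B. Proofs of Theorems 1 and 2 and Corollary 1

**Accuracy.** The initial pair is $H$-certified. Given that earlier epochs succeeded, an epoch fails with probability at most

$$(4+2M)de^{-L}\le3Mde^{-L}=\delta/E,$$

where we used $M\ge4$. By Lemma 4, the output is $2^{-E}H$-certified with probability at least $1-\delta$. Since $2^{-E}H\le\epsilon$, it is $\epsilon$-accurate.

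For Remark 2, the last epoch has $\alpha\le2\epsilon$ and $\Delta_{M-1}\le\Delta_M+\eta\le\alpha$. Lemmas 1 and 2, with $\sigma_0\le H$, give

$$0\le Q^*-Q_{M-1}\le\alpha+3H\sqrt{L/N}+8HL/N+\eta/10\le1.13\alpha\le3\epsilon.$$

**Cost of Step 2.** All epochs have $\alpha>\epsilon$, so $\sum_\alpha\alpha^{-2}\le4/(3\epsilon^2)$. By (3.1), these queries take

$$O\left(\frac{LH^3}{k\epsilon^2}+E\Big(R+1+\frac{LH^2}{k}\Big)\right)\tag{B.1}$$

steps in total. They send two messages per link and epoch.

**Tracking in DQ-ST.** By (3.1), each query takes $O(L(\sqrt M+M/k))$ steps. There are fewer than $M$ queries per epoch. Adding (B.1) proves Theorem 1.

**Tracking in DQ-MT.** For each $w\in\{1,2,\dots,M/2\}$, exactly $M/(2w)$ queries in an epoch have width $w$. Such a query uses $k_w=\lceil w\kappa/M\rceil\le\min\{w,\kappa\}$ agents. By (3.1) and $\kappa\le M$, it takes at most

$$2w+1+cwM/\kappa\le(c+3)wM/\kappa$$

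steps. Summing over the $J$ widths gives $J(c+3)M^2/(2\kappa)=O(J^2LH^2/\kappa)$ steps per epoch. Adding (B.1) and using $\kappa\le k$ proves the time bound.

A query of width $w$ sends $2(k_w-1)\le2w\kappa/M$ messages, so tracking sends at most $J\kappa$ messages per epoch. Only queries with $w>M/\kappa$ communicate at all. Their number is $\sum_{w>M/\kappa}M/(2w)\le\kappa$, and each uses a link at most twice. This proves both message bounds.

For memory, the root keeps $(V_j,g_j)$ only for $j\in C(i)\cup\{0\}$. This suffices because $i+1-w(i+1)$ is obtained from $i$ by clearing its trailing ones, so $C(i+1)\subseteq C(i)\cup\{i+1\}$. The other agents keep only $f$ and two running sums. This proves Theorem 2.

**Corollary 1.** Take $k=K$ and $R\le D$. Put $T_0=H+H^3/(K\epsilon^2)$ and $\kappa=\lceil H^2/T_0\rceil$. Since $\epsilon^2\le H$,

$$H^2/T_0\le\min\{H,K\epsilon^2/H\}\le\min\{M,K\}.$$

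So $\kappa$ is admissible, and $H^2/\kappa\le T_0$. Apply Theorem 2 and broadcast the output along the tree. ∎

### C. Proof of Theorem 3

The following lemma is the exponential-shift argument of [13].

**Lemma 5.** *A trial in phase $t$ produces a forest of depth at most $R$ in $O(R)$ steps. For each $v$, with probability at least $1/2$, the tree containing $v$ has at least $K_v(t)$ agents.*

*Proof.* Since $0\le y_u\le R$, agents farther than $R$ from $v$ cannot affect $m_v$. After Step 2,

$$m_v=\max_u\{y_u-\operatorname{dist}(u,v)\}\in[0,R].$$

These values differ by at most one between neighbors. If $m_v>y_v$, the next agent on a shortest path to a maximizer has value $m_v+1$, so a parent exists. Values increase by one along parent links. Hence there are no cycles and the depth is at most $R$. Notifying parents and counting subtree sizes takes $O(R)$ steps.

If the parent path from $v$ reaches the root $u$ after $h$ links, then $m_v=y_u-h\le y_u-\operatorname{dist}(u,v)$. So the root of $v$ is a maximizer for $v$.

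Now consider the untruncated exponential variables $\tilde y_u$. For every real $a$,

$$\Pr(\tilde y_u>a+2t)\ge e^{-1/2}\Pr(\tilde y_u>a).$$

Apply this conditionally on the other variables, with

$$a=\operatorname{dist}(u,v)+\max_{u'\ne u}\{\tilde y_{u'}-\operatorname{dist}(u',v)\},$$

and sum over $u$. (The case $K=1$ is trivial.) It follows that, with probability at least $e^{-1/2}$, the best score at $v$ exceeds every other score by more than $2t$.

The probability that some variable is truncated is at most $Ke^{-R/(4t)}\le1/10$. So the same margin holds for the $y_u$ with probability at least $e^{-1/2}-1/10>1/2$. Moving from $v$ to an agent within distance $t$ changes each score by at most $t$. All these agents therefore have the same unique maximizer and lie in one tree. ∎

**Length of a trial.** A tree that runs DQ-MT has $k\ge H^3/(t\epsilon^2)\ge H^2/t$. Also $H^2/t\le M$. Thus $\kappa=\lceil H^2/t\rceil$ is admissible.

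Here $L=\ln(6dME\bar K/\delta)$, and $R=O(Lt)$. By Theorem 2 and Lemma 5, a trial can be padded to a fixed length $O(EJ^2Lt)=O(\ell^4t)$ known to all agents. The trees are disjoint, so they run concurrently. Phase $t$ lasts $O(\ell^5t)$ steps.

**Output time.** Let $t_v$ be the first phase with $t_v\ge\tau_v$. It exists because $\tau_v\le\lceil H^3/\epsilon^2\rceil$, and it satisfies $t_v\le\max\{M,2\tau_v\}$. By Lemma 5 and (1.2), each trial of this phase gives $v$ a result with probability at least $1/2$, independently of the other trials.

A union bound shows that, with probability at least $1-\delta/2$, every $v$ has a result by the end of phase $t_v$. Summing the geometrically increasing phase lengths gives $O(\ell^5(H+\tau_v))$ steps.

**Accuracy.** Condition on all the shifts. They are independent of the samples, and they determine which run supplies each agent's first result. At most $K$ runs supply such results, and each fails with probability at most $\delta/(2\bar K)$. So all outputs are accurate with probability at least $1-\delta/2$. The memory bound follows from Theorem 2. ∎

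### D. Proof of Theorem 4

**(a)** Consider MDPs with a live state of reward $1$ and an absorbing state of reward $0$. Describe such an MDP by the absorption probabilities of the two actions at the live state. Put

$$\theta=10\epsilon/H\le1/2,\qquad q_0=1/H,\qquad q_1=(1-\theta)/H.$$

A policy that uses $q_1$ with probability $\lambda$ and $q_0$ otherwise has live-state value

$$\phi(\lambda)=\frac{H}{1+\gamma(1-\lambda\theta)}.$$

On $[0,1]$,

$$\phi'(\lambda)\ge\frac{H\theta\gamma}{(1+\gamma)^2}\ge\frac{20\epsilon}{9}.$$

Thus $\phi(1)-\phi(0)>2\epsilon$, so a value estimate within $\epsilon$ distinguishes $(q_0,q_0)$ from $(q_1,q_0)$. Also $\phi(1)-\phi(1/2)>\epsilon$, so an $\epsilon$-optimal policy distinguishes $(q_1,q_0)$ from $(q_0,q_1)$.

For either pair, bound the Kullback–Leibler divergence by the $\chi^2$ divergence in each entry. The divergence between the laws of one sample table is at most

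$$(q_0-q_1)^2\left(\frac1{q_0(1-q_0)}+\frac1{q_1(1-q_1)}\right)\le\frac{6\theta^2}{H}=\frac{600\epsilon^2}{H^3}.$$

Information travels at most one link per step. The output of $v$ at step $T$ is therefore a function of the algorithm's randomness and at most $TK_v(T)$ sample tables. Success probability $3/4$ on both MDPs forces total variation distance at least $1/2$. By Pinsker's inequality, the total divergence is at least $1/2$. Hence

$$1200\,T\,K_v(T)\ge H^3/\epsilon^2.$$

Since $K_v$ is nondecreasing, $\tau_v\le1200T$.

**(b)** Let $n=\lceil H\rceil$. Take a deterministic path $s_0\to s_1\to\dots\to s_n$ with $s_n$ absorbing. In one MDP all rewards are zero. In the other, only $s_n$ has reward $1$. Run the algorithm on both with the same randomness.

We claim that all corresponding tables existing after step $t$ agree at the states $s_j$ with $j\le n-1-t$. This holds at $t=0$. Copying and state-by-state operations preserve agreement. A backup in step $t$ acts on a table that existed after step $t-1$, and moves the disagreement back by at most one state. This proves the claim.

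If $T<H$, then $T\le n-1$, so the two outputs agree at $s_0$. Since $H\ge2$, we have $\gamma\ge4^{-1/H}$ and $n/H\le3/2$. The true values at $s_0$ therefore differ by $\gamma^nH\ge H/8>2\epsilon$. The algorithm cannot succeed on both MDPs with probability $3/4$. ∎

### E. Proof of Proposition 1

Number the agents in preorder, which takes $O(R)$ steps given the subtree sizes. Let $B\le M$ be a power of two with $kB^2\ge2M^2$. After Step 2 of each epoch, every agent draws and stores $cB^2$ new tables. Divide the $M$ updates into consecutive blocks of length $B$, and assign the queries in advance to disjoint sets of agents as follows.

- The query at a positive multiple of $B$ has width $w\ge B$ and refers back to another multiple of $B$. The root has it answered by $(w/B)^2$ agents from their stored tables. This takes at most $2R$ steps.
- The other queries in a block refer only to indices in that block. Together they need $\sum_{w<B}\frac{B}{2w}cw^2\le cB^2$ tables, where $w$ ranges over powers of two. The root sends $z$ and the current $(V_i,\pi_i,g_i)$ to one agent, which executes the block and returns the result. This takes $O(R)$ steps.

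The number of agents required is at most

$$\frac MB+\sum_{B\le w<M}\frac{M}{2w}\Big(\frac wB\Big)^2\le\frac{2M^2}{B^2}\le k.$$

Each table is used in at most one query and influences nothing before that query. Lemmas 2 and 4 therefore apply unchanged. Tracking takes $O(cB^2+RM/B)$ steps per epoch.

Choose $B$ as the smallest power of two with $B^2\ge\max\{2M^2/k,(HR)^{2/3}\}$, or as $M$ if that power exceeds $M$. Since $k\ge2$, the condition $kB^2\ge2M^2$ holds in both cases. Moreover,

$$B^2=O\big(H^2/k+(HR)^{2/3}\big),\qquad RM/B=O\big(R+(HR)^{2/3}\big).$$

Adding (B.1) completes the proof. ∎
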